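# Exact control conditions for an explicit method for variational inequalities on fixed point sets of multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit method of Xu and Muglia for a variational inequality on the fixed point set of a compact-valued nonexpansive mapping that is single valued at its fixed points. The method has regularization parameters $\mu_n\in(0,1]$ and averaging parameters $\lambda_n\in[0,a]$, $a<1$. In a uniformly convex Banach space of dimension at least two with a weakly continuous duality map, we determine all parameters for which the method always converges strongly to the solution. The conditions are that $\mu_n\to0$, that $\sum\mu_n=\infty$, and that the variation of $(\mu_n)$ tend to zero over distant intervals on which $\sum(\lambda_n+\mu_n)$ is bounded. When only the last condition fails, we construct a mapping with a divergent orbit lying in a plane. Uniform convexity cannot be omitted, and the last condition is not necessary for single-valued mappings in Hilbert spaces.

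**Mathematics Subject Classification.** 47J25, 47J20, 47H04, 47H09.

**Keywords.** Variational inequality, multivalued nonexpansive mapping, Halpern iteration, control conditions, Nadler selection, uniform convexity.

## 1. Introduction

This paper deals with the choice of parameters in an iterative method for variational inequalities. Let $X$ be a real smooth Banach space with normalized duality map $J$. Let $K(X)$ be the family of its nonempty compact subsets, with the Hausdorff metric $H$. Given $T:X\to K(X)$ and $D:X\to X$, consider the variational inequality (VI) of finding $x^*\in Fix(T):=\{x:x\in Tx\}$ such that
$$\langle Dx^*,J(x-x^*)\rangle\ge0\quad\text{for all }x\in Fix(T).\tag{1.1}$$
We call the pair $(T,D)$ *admissible* if:

- $H(Tx,Ty)\le\|x-y\|$ for all $x,y$, $Fix(T)\neq\emptyset$, and $Tp=\{p\}$ for $p\in Fix(T)$;
- $D$ is $\eta$-strongly accretive and $\kappa$-strictly pseudocontractive, with $\eta,\kappa\in(0,1)$ and $\eta+\kappa>1$.

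Xu and Muglia [1] proposed to solve VI (1.1) by the iteration
$$x_{n+1}=\lambda_nx_n+(1-\lambda_n)(I-\mu_nD)y_n,\qquad y_n\in Tx_n,\tag{1.2}$$
where the selections obey the rule
$$\|y_n-y_{n-1}\|\le H(Tx_n,Tx_{n-1}),\qquad n\ge1.\tag{1.3}$$
Such selections exist by an observation of Nadler [2]. Any sequence $(x_n)$ produced by (1.2) and (1.3) will be called an *orbit*.

Throughout, a *control* is a pair of sequences $(\mu_n)\subset(0,1]$ and $(\lambda_n)\subset[0,a]$, where $a<1$. A control is *acceptable for* $X$ if every orbit of every admissible pair on $X$ converges strongly to the solution of VI (1.1). In these terms, the result of [1] on the explicit method reads as follows.

**Theorem 1.1.** [1, Theorem 3.7] *In a reflexive space with a weakly sequentially continuous duality map $J_\varphi$, a control is acceptable provided that*

(i) $\mu_n\to0$ *and* $\sum\mu_n=\infty$;

(ii) $|\lambda_n-\lambda_{n-1}|=o(\mu_n)$;

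(iii) $|\mu_n-\mu_{n-1}|=o(\mu_n)$.

We ask how far (i)–(iii) can be weakened.

If $T$ is single valued, $\lambda_n=0$ and $Dx=x-u$, then (1.2) is the iteration of Halpern [3], who noticed that the conditions
$$\text{(C1)}\quad\mu_n\to0,\qquad\qquad\text{(C2)}\quad\sum_{n}\mu_n=\infty$$
are necessary. Various third conditions make them sufficient in Hilbert spaces. Among these are $\sum|\mu_n-\mu_{n-1}|<\infty$ (Wittmann [4]), condition (iii) (Xu [5]), and a combination of the two (Cho, Kang and Zhou [6]). Reich [7] drew attention to the gap between the necessary and the sufficient conditions. Suzuki [8] narrowed it by comparing the known sufficient conditions and improving the necessary one.

For single-valued mappings, it is also known that no third condition is needed when the averaging parameters stay away from $0$ and $1$. See Chidume and Chidume [9], Suzuki [10], and Yao, Chen and Zhou [11]. For the multivalued method, we know of no necessary conditions other than those inherited from the single-valued case.

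We show that the exact third condition for (1.2)–(1.3) is
$$\text{(C3)}\quad\lim_{n\to\infty}\ \sum_{k=1}^n|\mu_k-\mu_{k-1}|\exp\Big(-\sum_{j=k+1}^n(\lambda_j+\mu_j)\Big)=0.$$
More precisely, let $X$ be uniformly convex, of dimension at least two, with a weakly sequentially continuous duality map. Examples are the Euclidean plane and $\ell^p$, $1<p<\infty$. Then a control is acceptable for $X$ if and only if (C1)–(C3) hold (Theorem 3.2).

The proof of sufficiency combines the recursive estimate used in [1, 4, 5] with uniform convexity. The main work is the converse, which must turn an arbitrary failure of (C3) into divergence. Single-valued mappings cannot do this in Hilbert spaces: there is a control that violates (C3) and works for all of them (Proposition 3.8). We use instead the freedom left by (1.3). The selections move back and forth along a sphere, in directions dictated by the second differences of $(\mu_n)$, and this makes their steps grow.

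We also show that (ii) can be deleted from Theorem 1.1 with no further assumption on the space (Corollary 3.4). On the other hand, (C1)–(C3) are not sufficient in every space covered by that theorem (Example 3.1).

Section 2 collects the tools, including a lemma that realizes a prescribed sequence as an orbit. Section 3 contains the results and ends with two questions.

## 2. Preliminaries

An operator $D$ on a smooth space is *$\eta$-strongly accretive and $\kappa$-strictly pseudocontractive* if, for all $x,y$,
$$\eta\|x-y\|^2\le\langle Dx-Dy,J(x-y)\rangle\le\|x-y\|^2-\kappa\|(I-D)x-(I-D)y\|^2.$$
Both $Dx=x-u$ and $Dx=x/2$ satisfy this with $\eta=1/2$ and $\kappa=3/4$.

A *gauge* is a continuous, strictly increasing function $\varphi$ of $[0,\infty)$ onto itself. Put $\Phi(t)=\int_0^t\varphi(s)\,ds$. The duality map $J_\varphi$ is the subdifferential of $\Phi(\|\cdot\|)$, and $J_\varphi(x)$ is a positive multiple of $J(x)$. It is *weakly sequentially continuous* if it is single valued and sequentially weak-to-weak\* continuous. In that case $X$ is smooth.

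**Lemma 2.1.** *Let $X$ be reflexive with a weakly sequentially continuous duality map, and let $(T,D)$ be admissible.*

(i) [12] *There is $\rho\in(0,1)$ such that $I-\mu D$ is a $(1-\rho\mu)$-contraction for every $\mu\in(0,1]$.*

(ii) [13, 14] *If $w_n\rightharpoonup w$ and $d(w_n,Tw_n)\to0$, then $w\in Fix(T)$.*

(iii) [1, Corollary 3.4] *VI (1.1) has a unique solution $x^*$.*

**Lemma 2.2.** [5] *Let $b_n\ge0$ and $b_{n+1}\le(1-a_n)b_n+a_nc_n$, where $a_n\in(0,1)$, $\sum a_n=\infty$ and $\limsup c_n\le0$. Then $b_n\to0$.*

The next lemma is contained in the proof of [1, Theorem 3.7]. We recall the argument.

**Lemma 2.3.** *Under the hypotheses of Lemma 2.1, every orbit is bounded. If (C2) holds and $\|x_n-y_n\|\to0$, then $x_n\to x^*$.*

*Proof.* Since $Tx^*=\{x^*\}$, we have $\|y_n-x^*\|\le\|x_n-x^*\|$. Put $a_n=\rho(1-\lambda_n)\mu_n$. By Lemma 2.1(i),
$$x_{n+1}-x^*=w_n-(1-\lambda_n)\mu_nDx^*,\qquad\text{where }\|w_n\|\le(1-a_n)\|x_n-x^*\|.$$
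Hence $\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\|Dx^*\|/\rho\}$. The subdifferential inequality gives
$$\Phi(\|x_{n+1}-x^*\|)\le(1-a_n)\Phi(\|x_n-x^*\|)+\frac{a_n}{\rho}\langle-Dx^*,J_\varphi(x_{n+1}-x^*)\rangle.\tag{2.1}$$
If $\|x_n-y_n\|\to0$, all weak cluster points of $(x_n)$ lie in $Fix(T)$. By (1.1) and the weak continuity of $J_\varphi$, the last bracket then has nonpositive upper limit. Apply Lemma 2.2. $\square$

Put $\delta_n=\mu_n-\mu_{n-1}$. For a finite interval $I$ of positive integers, write
$$M(I)=\sum_{n\in I}\mu_n,\qquad\Lambda(I)=\sum_{n\in I}\lambda_n,\qquad V(I)=\sum_{n\in I}|\delta_n|.$$

**Lemma 2.4.** *Assume (C2). Then (C3) holds if and only if $V(I_k)\to0$ for every sequence of intervals such that $\min I_k\to\infty$ and $M(I_k)+\Lambda(I_k)$ is bounded.*

*Proof.* Let $S_n$ be the sum in (C3). One implication follows from $V(I)\le e^{M(I)+\Lambda(I)}S_{\max I}$.

For the other, let $I_{n,i}$ be the possibly empty interval of those $k\in[1,n]$ with $i\le\sum_{j=k+1}^n(\lambda_j+\mu_j)<i+1$. Then $M(I_{n,i})+\Lambda(I_{n,i})\le3$, so $V(I_{n,i})\le7$. For fixed $i$, these intervals move to infinity with $n$ by (C2), so $V(I_{n,i})\to0$. Dominated convergence gives $S_n\le\sum_{i\ge0}e^{-i}V(I_{n,i})\to0$. $\square$

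The following lemma allows us to construct the orbit first and the mapping afterwards.

**Lemma 2.5.** *Let $E$ be a finite-dimensional subspace of a Banach space $X$, and let $e^*\in E^*$ with $\|e^*\|\le1$. Let $(x_n)$ and $(y_n)$ be bounded sequences in $E$ such that*
$$e^*(y_n)\ge0,\qquad\|y_n\|<\|x_n\|,\qquad\|y_n-y_{n-1}\|\le\min\{\|x_n-x_{n-1}\|,\,e^*(x_{n-1})\},\tag{2.2}$$
*the last inequality being required for $n\ge1$. Suppose that every cluster point $(p,q)$ of $((x_n,y_n))$ with $p\ne0$ satisfies*
$$\|p-tq\|>(1-t)\|p\|\quad\text{for all }t\in(0,1].\tag{2.3}$$
*Then there is a nonexpansive $T:X\to K(X)$ such that $Fix(T)=\{0\}$, $T0=\{0\}$, $y_n\in Tx_n$ for all $n$, and (1.3) holds.*

*Proof.* Let $\Gamma$ be the closure of $\{(x_n,y_n):n\ge0\}$. It is compact, and $\|q\|\le\|p\|$ for $(p,q)\in\Gamma$. For such pairs define
$$g_{p,q}(x)=\Big(1-\frac{\|x-p\|}{\|p\|}\Big)^+q\quad(p\neq0),\qquad g_{0,0}=0.$$
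Each $g_{p,q}$ is nonexpansive and vanishes at $0$. For fixed $x$, the point $g_{p,q}(x)$ depends continuously on $(p,q)\in\Gamma$; at $(0,0)$ this follows from $\|g_{p,q}(x)\|\le\|p\|$. Therefore
$$Tx=\{-x\}\cup\{g_{p,q}(x):(p,q)\in\Gamma\}$$
defines a compact-valued nonexpansive mapping with $T0=\{0\}$. Moreover, $y_n=g_{x_n,y_n}(x_n)\in Tx_n$.

A nonzero fixed point would have the form $tq$, where $(p,q)\in\Gamma$, $p\ne0$, $t\in(0,1]$ and $\|p-tq\|=(1-t)\|p\|$. This is impossible for $(p,q)=(x_n,y_n)$, because then $\|q\|<\|p\|$. For a cluster point it is excluded by (2.3).

Finally, the point $-x_{n-1}\in Tx_{n-1}$ is at distance $\|x_n-x_{n-1}\|$ from $-x_n$. Its distance from any other point of $Tx_n$ is at least $e^*(x_{n-1})$, since $e^*$ is nonnegative at those points. Thus (2.2) implies (1.3). $\square$

*Remark 2.6.* Let $\|q\|\le\|p\|$ and $q\ne p$. If (2.3) fails, then $p=tq+(1-t)q'$ with $0<t<1$ and $\|q'\|\le\|p\|$. So $p$ is an interior point of a segment that starts at $q$ and lies on the sphere of radius $\|p\|$. In particular, if $E$ is strictly convex, (2.3) just says that $q\ne p$.

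## 3. Convergence results

We first give an example showing that (C1)–(C3) do not suffice in every space covered by Theorem 1.1.

*Example 3.1.* Consider in $\mathbb R^2$ the segments $[(40,1),(39,5)]$ and $[(-5,20),(5,20)]$, together with their mirror images in the coordinate axes. Join these six segments by parabolic arcs that meet them tangentially. Give $\mathbb R^2$ the norm for which the resulting convex curve is the sphere of radius $20$.

This norm is smooth, so its duality map is continuous. It satisfies $\|(\xi,t)\|\ge\max\{|t|,|\xi|/3\}$, and $\|(\xi,t)\|=|t|$ when $|\xi|\le|t|/4$.

Define two sequences of period six by the table

| $n \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $p_n$ | $(39,-5)$ | $(39.5,-3)$ | $(40,1)$ | $(39,5)$ | $(39.5,3)$ | $(40,-1)$ |
| $y_n$ | $(40,-1)$ | $(40,1)$ | $(39,5)$ | $(40,1)$ | $(40,-1)$ | $(39,-5)$ |

and let $P_n,Y_n$ be their second coordinates. Then $\|y_n-y_{n-1}\|=|P_n-P_{n-1}|\in\{2,4\}$.

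Let $\lambda_n=1/2$ if $3\mid n$, and $\lambda_n=0$ otherwise. For a large integer $N$ and $n\ge-1$, put
$$u=(50,6),\qquad\varepsilon_n=\frac1{n+N},\qquad\mu_n=\varepsilon_n\frac{6+Y_n}{6-Y_n},\qquad z_n=y_n+\mu_n(u-y_n).$$
Conditions (C1) and (C2) are clear. Condition (C3) follows from Lemma 2.4, since a bound on $\Lambda(I)$ bounds the length of $I$.

Take $Dx=x-u$ and $x_0=z_{-1}$. The recursion in (1.2) gives $x_{n+1}=(z_{n-1}+z_n)/2$ if $3\mid n$, and $x_{n+1}=z_n$ otherwise. Hence $x_n-p_n\to0$, and the second coordinate of $x_n$ is $P_n+\varepsilon_n(6+P_n)+O(\varepsilon_n^2)$, with an absolute implied constant. For large $N$ and all $n\ge1$, it follows that
$$\|x_n-x_{n-1}\|\ge(1+\varepsilon_n)|P_n-P_{n-1}|-O(\varepsilon_n^2)\ge\|y_n-y_{n-1}\|.$$

Each $x_n$ is a convex combination, with positive weight on $u$, of $u$ and a point of one of the supporting lines $4\xi\pm t=161$. Since $u$ lies strictly beyond both lines, $\|x_n\|>20=\|y_n\|$. Thus (2.2) holds with $e^*(\xi,t)=\xi/3$.

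Each $p_n$ is either an extreme point of the ball or the midpoint of a maximal segment not containing $y_n$. So (2.3) holds by Remark 2.6. By Lemma 2.5, $(x_n)$ is an orbit of an admissible pair, and it has six cluster points.

Under uniform convexity the situation is different. Our main result is the following.

**Theorem 3.2.** *Let $X$ be a reflexive Banach space with a weakly sequentially continuous duality map and $\dim X\ge2$. Let $(\mu_n)\subset(0,1]$ and $(\lambda_n)\subset[0,a]$, $a<1$. Suppose either that $X$ is uniformly convex, or that $X$ is strictly convex and $\lambda_n=O(\mu_n)$. Then the control is acceptable for $X$ if and only if (C1), (C2) and (C3) hold.*

The two implications are proved in the next two subsections. In both we use the notation
$$z_n=(I-\mu_nD)y_n,\qquad v_n=z_n-x_n.$$
By (1.2),
$$x_{n+1}=x_n+(1-\lambda_n)v_n=z_n-\lambda_nv_n,\qquad v_n=z_n-z_{n-1}+\lambda_{n-1}v_{n-1}.\tag{3.1}$$

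### 3.1. Sufficient conditions

**Theorem 3.3.** *Let $X$ be reflexive with a weakly sequentially continuous duality map. A control satisfying (C1) and (C2) is acceptable for $X$ in each of the following cases:*

(a) *$X$ is uniformly convex and (C3) holds;*

(b) *(C3) holds with the terms $\lambda_j$ omitted from the exponent.*

*Proof.* By Lemma 2.3, there is a common bound $K$ for $\|x_n-x^*\|$, $\|v_n\|$ and $\|Dy_n\|$, and it suffices to prove that $v_n\to0$. Lemma 2.1(i) and (1.3) give
$$\|z_n-z_{n-1}\|\le(1-\rho\mu_n)(1-\lambda_{n-1})\|v_{n-1}\|+K|\delta_n|.$$
With $b=\rho(1-a)$, we obtain from (3.1) that
$$\|v_n\|\le(1-b\mu_n)\|v_{n-1}\|+K|\delta_n|.\tag{3.2}$$

Suppose that $\|v_n\|\ge3\varepsilon>0$ for infinitely many $n$, and fix $L>0$. For a large such $n$, let $I=(m,n]$ be the shortest interval with $M(I)+\Lambda(I)\ge L$ in case (a), or with $M(I)\ge L$ in case (b). The corresponding sum is at most $L+2$, and $m\to\infty$ with $n$. By Lemma 2.4 (applied with zero averaging parameters in case (b)) and (C1), we may assume that $KV(I)\le\varepsilon$ and that $K\mu_k\le\varepsilon$ for $k\in I$.

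Iterating (3.2), we get
$$2\varepsilon\le e^{-bM((k,n])}\|v_k\|,\qquad m\le k\le n.$$
Consequently,
$$M(I)\le M_0:=b^{-1}\log\frac{K}{2\varepsilon},\qquad\|x_k-y_k\|\ge\varepsilon\quad(k\in I).$$
In case (b), this is a contradiction once $L>M_0$.

In case (a), uniform convexity provides $\gamma>0$, depending only on $X,K,\varepsilon$ and $a$, such that
$$\|\lambda x+(1-\lambda)y\|\le\|x\|-\gamma\lambda$$
whenever $\|y\|\le\|x\|\le K$, $\|x-y\|\ge\varepsilon$ and $0\le\lambda\le a$. Hence
$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|-\gamma\lambda_k+K\mu_k,\qquad k\in I.$$
Summation gives $\gamma\Lambda(I)\le K(1+M_0)$. Thus $L\le M_0+K(1+M_0)/\gamma$, which is false for large $L$. $\square$

**Corollary 3.4.** *Theorem 1.1 remains true without condition (ii). If the space is also uniformly convex, then (iii) may in addition be replaced by $|\mu_n-\mu_{n-1}|=o(\lambda_n+\mu_n)$.*

*Proof.* Combine Lemma 2.4 and Theorem 3.3. $\square$

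### 3.2. Necessary conditions

The next theorem needs no assumption on the duality map. It applies, for example, to $L^p[0,1]$, $1<p<\infty$.

**Theorem 3.5.** *Let $X$ be a Banach space containing a smooth, strictly convex two-dimensional subspace $E$. Suppose that a control satisfies (C1) and (C2), but not (C3). Then there are $u\in E$ and a nonexpansive $T:X\to K(X)$, with $Fix(T)=\{0\}$ and $T0=\{0\}$, such that (1.2)–(1.3), with $Dx=x-u$ and $x_0=u$, has an orbit in $E$ satisfying*
$$\liminf_{n\to\infty}\|x_n\|=0<\limsup_{n\to\infty}\|x_n\|.$$

We first locate intervals on which $(\mu_n)$ oscillates and averaging is negligible. For an interval $I=(n',n'']$ of even length, put
$$W(I)=|\delta_{n'+1}-\delta_{n'+2}|+|\delta_{n'+3}-\delta_{n'+4}|+\dots+|\delta_{n''-1}-\delta_{n''}|.$$
We call $I$ a *$(c,\varepsilon)$-block of mass $m$* if
$$|M(I)-m|\le\varepsilon m,\qquad W(I)\ge cm,\qquad\lambda_{n'}+\Lambda(I)\le\varepsilon,\qquad\max_{n'\le n\le n''}\mu_n\le\varepsilon m.\tag{3.3}$$

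**Lemma 3.6.** *Suppose that (C1) and (C2) hold and (C3) fails. There is $c\in(0,1]$ such that, for all $\zeta,\varepsilon>0$, there is $s>0$ with the following property. If positive numbers $m_1,\dots,m_N$ satisfy*
$$m_1+\dots+m_N\le s,\qquad m_i\ge\zeta(m_1+\dots+m_i)\quad(1\le i\le N),$$
*then there are arbitrarily large integers $n_0<\dots<n_N$ such that each $(n_{i-1},n_i]$ is a $(c,\varepsilon)$-block of mass $m_i$.*

*Proof.* By Lemma 2.4, there are intervals $I_k=(p_k,q_k]$ with $p_k\to\infty$, $M(I_k)+\Lambda(I_k)\le L$ and $V(I_k)\ge v>0$. For an integer $R\ge2$, comparing $\delta_n$ with the mean of $\delta_n,\dots,\delta_{n+R-1}$ gives
$$|\delta_n|\le\frac{\mu_{n+R-1}+\mu_{n-1}}R+\sum_{i=0}^{R-2}|\delta_{n+i}-\delta_{n+i+1}|.$$
Summing over $I_k$ and using (C1), we get
$$v\le\frac{2L}R+R\sum_{n\in I_k}|\delta_n-\delta_{n+1}|+o(1).$$
Taking $R>4L/v$ shows that the last sum has positive lower limit. After passing to a subsequence, the same is true with $n$ restricted to one fixed parity. Let $g_n=|\delta_n-\delta_{n+1}|$ for $n$ of that parity, and $g_n=0$ otherwise.

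Since $g_n\le\mu_{n-1}+2\mu_n+\mu_{n+1}$, we have
$$\sum_{n\in I}g_n\le4M(I)+o(1)\tag{3.4}$$
uniformly over subintervals $I$ of $I_k$. We may therefore assume that $M(I_k)\to t_*>0$.

For $0\le t<t_*$, let $\nu_k(t)$ be the least integer $n\ge p_k$ of the opposite parity such that $M((p_k,n])\ge t$. Then $M((p_k,\nu_k(t)])\to t$, so $\nu_k(t)\le q_k$ for large $k$. Let $G_k(t)$ and $F_k(t)$ be the sums of $g_n$ and of $\lambda_n$, respectively, over $I_k\cap(p_k,\nu_k(t)]$.

By Helly's selection theorem, we may assume that $G_k$ and $F_k$ converge pointwise to bounded nondecreasing functions $G$ and $F$. By (3.4), $G$ is Lipschitz, $G(0)=0$ and $G(t_*-)>0$. Hence there is $t_0\in(0,t_*)$ at which $G'(t_0)$ exists and is positive and $F$ is continuous. Put $c=\min\{1,G'(t_0)/3\}$.

Given $\zeta$ and $\varepsilon$, choose $s$ so small that $[t_0-s,t_0+s]\subset(0,t_*)$, that $F(t_0+s)-F(t_0-s)<\varepsilon$, and that
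$$|G(t_0+t)-G(t_0)-G'(t_0)t|\le c\zeta t/2,\qquad0\le t\le s.$$
With $t_i=t_0+m_1+\dots+m_i$, we obtain
$$G(t_i)-G(t_{i-1})\ge3cm_i-c\zeta(t_i-t_0)\ge2cm_i.$$
For all large $k$, the integers $n_i=\nu_k(t_i)$ now satisfy (3.3). For its third inequality, note that $\nu_k(t_0-s)<n_0$ and $n_N\le\nu_k(t_0+s)$. $\square$

We now fix the geometry. Let $e,f$ be an Auerbach basis of $E$, with coordinate functionals $e^*,f^*$; all four have norm one. Put $u=e+f$ and $Dx=x-u$. For $w\in E\setminus\{0\}$, let $j(w)\in E^*$ be the derivative of the norm at $w$. The map $j$ is continuous, $j(e)=e^*$ and $j(f)=f^*$.

With $c$ from Lemma 3.6, choose constants in the following order.

1. Let $Q_1\ge340/c$ be an even integer. Put $\theta=1/(24Q_1^2)$ and $\tau=\theta/100$.
2. Choose $\beta\in(0,\tau]$ such that $\|j(w)-f^*\|\le\tau$ for all nonzero $w$ in the convex cone $C=\{w\in E:|e^*(w)|\le4\beta f^*(w)\}$.
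3. Choose $h\in(0,1/1000]$ such that $\|j(w)-e^*\|\le\beta$ whenever $\|w-e\|\le44h$.
4. Let $Q_2\ge\max\{Q_1,10(34+1/h)/c\}$ be an even integer. Put $\varepsilon=\beta/(600Q_2^2)$ and $\theta'=h/(192Q_2^2)$.

We shall choose $y_0,y_1,\dots$ in $E$ one at a time, and compute the $x_n$ from the recursion in (1.2). A choice of $y_n$ is *legal* if (2.2) holds at that index. Write
$$d_n=y_n-y_{n-1},\qquad\ell_n=\|x_n-x_{n-1}\|=(1-\lambda_{n-1})\|v_{n-1}\|.$$
The number $\ell_n$ is known before $y_n$ is chosen, and it bounds the length of a legal step $d_n$. The identities (3.1) become
$$x_n=y_{n-1}+\mu_{n-1}(u-y_{n-1})-\lambda_{n-1}v_{n-1},\tag{3.5}$$
$$v_n=(1-\mu_n)d_n+\delta_n(u-y_{n-1})+\lambda_{n-1}v_{n-1}.\tag{3.6}$$

The next lemma describes what can be done within one block.

**Lemma 3.7.** *Let $0<r\le\tau$, and let $I=(n',n'']$ be a $(c,\varepsilon)$-block of mass $m=hr$. Suppose that $y_{n'}=re$ and $\ell_{n'+1}\le m$, and that one of the following holds:*

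(a) $r'=r/(1+h/4)$;

(b) $r'=(1+h/4)r$ *and* $\ell_{n'+1}\ge\theta m$;

(c) $0<r'\le r/2$ *and* $\ell_{n'+1}\ge\theta m$.

*Then the points $y_n$, $n\in I$, can be chosen legally so that $\|y_n\|\le2r$, $y_{n''}=r'e$ and $e^*(x_{n''})>r'$. Moreover, this can be done so that*
$$\theta hr'\le\ell_{n''+1}\le hr'\quad\text{in cases (a) and (b)},\tag{3.7}$$
$$\|x_n-y_n\|\ge\theta'\|y_n\|\ \ (n\in I)\quad\text{in cases (b) and (c)}.\tag{3.8}$$

*Proof.* Let $Q=Q_1$ in cases (a) and (b), and $Q=Q_2$ in case (c). By (3.3), $I$ has at least $(1-\varepsilon)/\varepsilon>Q$ elements, and $V(I)\le3m$. Put $\bar n=n''-Q$. The selections will oscillate up to time $\bar n$ and then move along a segment to $r'e$.

*Step 1: a priori bounds.* For $n\in I$ we have $\lambda_{n-1}\|v_{n-1}\|\le2\lambda_{n-1}\ell_n$. As long as our choices satisfy $\|d_n\|\le\ell_n$ and $\|y_n\|\le2r$, (3.6) gives
$$\ell_{n+1}\le\|v_n\|\le(1+2\lambda_{n-1})\ell_n+3|\delta_n|.$$
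By iteration, $\|v_n\|\le\exp(2\varepsilon)(m+9m)\le11m$. Together with (3.5), this yields
$$\ell_{n+1}\le11m,\qquad\|x_{n+1}-y_n\|\le25\varepsilon m.\tag{3.9}$$
These two bounds also hold for $n=n'$. Consequently,
$$\big|\ell_{n+1}-\|d_n\|\big|\le50\varepsilon m\qquad(n\in I).\tag{3.10}$$
They also show that
$$\|y_{n-1}-re\|\le33m\quad\Longrightarrow\quad e^*(x_{n-1})\ge r-45m\ge\ell_n.\tag{3.11}$$

Let $B$ be the closed ball of $E$ with center $re$ and radius $44m$. The mean value theorem gives
$$\big|\|w\|-\|w'\|-e^*(w-w')\big|\le\beta\|w-w'\|\qquad(w,w'\in B),\tag{3.12}$$
$$\big|\|w\|-\|w'\|-f^*(w-w')\big|\le\tau\|w-w'\|\qquad(w,w'\in C).\tag{3.13}$$

*Step 2: the oscillation.* Divide $(n',\bar n]$ into consecutive pairs $\{k,k+1\}$. On each pair choose signs $\sigma_{k+1}=-\sigma_k$ such that
$$\sigma_k\delta_k+\sigma_{k+1}\delta_{k+1}=|\delta_k-\delta_{k+1}|.\tag{3.14}$$
For $n'<n\le\bar n$, we choose $y_n$ so that
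$$d_n\in\sigma_nC,\qquad\|d_n\|=\ell_n,\qquad\|y_n\|-\|y_{n-1}\|=s_n:=\min\{\mu_{n-1}/2,\beta\ell_n\}-2\lambda_{n-1}\ell_n.\tag{3.15}$$
We prove by induction that this is possible and that $\|y_n-re\|\le33m$.

Assume this for the earlier indices, and consider
$$d(t)=\ell_n\frac{\sigma_nf+te}{\|\sigma_nf+te\|},\qquad|t|\le4\beta.$$
By (3.9), $y_{n-1}+d(t)\in B$. By (3.12), the difference $\|y_{n-1}+d(t)\|-\|y_{n-1}\|$ is at least $\beta\ell_n$ at $t=4\beta$ and at most $-\beta\ell_n$ at $t=-4\beta$. Since $|s_n|\le\beta\ell_n$, some $d(t)$ satisfies (3.15).

Put $\xi_n=11m(\mu_n+2\lambda_{n-1}+\lambda_n)$, so that $\sum_{n\in I}\xi_n\le11m(2m+3\varepsilon)\le\tau m$. By (3.6),
$$|\ell_{n+1}-\ell_n|\le3|\delta_n|+\xi_n.\tag{3.16}$$
For a completed pair $\{k,k+1\}$, let $w=y_{k+1}-y_{k-1}=d_k+d_{k+1}$. Apply (3.12) to $y_{k+1}$ and $y_{k-1}$, and (3.13) to $\sigma_kd_k$ and $-\sigma_kd_{k+1}$. This gives
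$$\|w\|\le|e^*(w)|+|f^*(w)|\le|s_k|+|s_{k+1}|+|\ell_{k+1}-\ell_k|+2\tau\|w\|.$$
Over the indices treated so far, $\sum|s_k|\le m$ by (3.3) and (3.9), and $\sum|\ell_{k+1}-\ell_k|\le10m$ by (3.16). The total displacement over completed pairs is therefore at most $22m$. An unpaired step adds at most $11m$. This completes the induction.

These choices are legal. Indeed, $j(y_{n-1})(u-y_{n-1})\ge1-4\tau>1/2$. Applying $j(y_{n-1})$ to (3.5) and using $\mu_{n-1}>0$, we get
$$\|x_n\|>\|y_{n-1}\|+\mu_{n-1}/2-2\lambda_{n-1}\ell_n\ge\|y_n\|.$$
The other requirements in (2.2) follow from $e^*(y_n)\ge r-33m$ and (3.11).

*Step 3: the gain.* Apply to (3.6) the functional $j(d_n)$, or $\sigma_nf^*$ if $d_n=0$. Its value at $u-y_{n-1}$ is within $4\tau$ of $\sigma_n$. Thus
$$\ell_{n+1}-\ell_n\ge\sigma_n\delta_n-4\tau|\delta_n|-\xi_n,\qquad n'<n\le\bar n.$$
We sum this inequality, using (3.14) and $|\delta_n|\le\varepsilon m$, and obtain
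$$\ell_n\ge\ell_{n'+1}-14\tau m\qquad(n'<n\le\bar n+1),\tag{3.17}$$
$$\ell_{\bar n+1}\ge W(I)-Q\varepsilon m-13\tau m\ge cm/2.\tag{3.18}$$

In cases (b) and (c), (3.17) gives $\ell_n\ge\theta m/2$. By (3.9), it follows that
$$\|x_n-y_n\|\ge\ell_n-25\varepsilon m\ge\theta m/4\ge2\theta'r.$$
This proves (3.8) for $n\le\bar n$. In these two cases the minimum in (3.15) equals $\mu_{n-1}/2$, because $\varepsilon\le\beta\theta$. Therefore
$$\|y_{\bar n}\|\ge r+\tfrac12\big(1-(Q+2)\varepsilon\big)m-22\varepsilon m,$$
while $r'\le r+m/4$.

In case (a), we have $\|y_{\bar n}\|\ge r-22\varepsilon m$ and $r'\le r-m/5$. So in all three cases
$$\|y_{\bar n}\|\ge r'+m/6.\tag{3.19}$$

*Step 4: the return to the axis.* Let now $w=r'e-y_{\bar n}$. By (3.19) and the choice of $Q$,
$$m/6\le\|w\|\le33m+|r-r'|\le cQm/10.$$
By (3.12), $e^*(y_{\bar n})\ge\|y_{\bar n}\|-33\beta m$, and so $e^*(w)\le-m/12$. Put
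$$d_{\bar n+i}=t_iw,\qquad t_i=\frac{2(Q+1-i)}{Q(Q+1)}\quad(1\le i\le Q),\qquad\omega=\frac m{6Q^2}.$$
Since $\sum t_i=1$, we have $y_{n''}=r'e$. Along the segment, $\|y_n\|\le2r$ and $e^*(y_n)>0$. The step lengths lie in $[\omega,cm/5]$, and each exceeds the next by at least $\omega$. Note also that $100\varepsilon m\le\omega$.

We check that these steps are legal. The inequality $\|d_n\|\le\ell_n$ holds for the first step by (3.18), and then for each subsequent step by (3.10).

The convex function $t\mapsto\|y_{\bar n}+tw\|$ has derivative $e^*(w)\le-m/12$ at $t=1$. So each step lowers the norm by at least $\omega/2$. By (3.9),
$$\|x_n\|\ge\|y_{n-1}\|-\omega/4>\|y_n\|.$$

It remains to check that $\|d_n\|\le e^*(x_{n-1})$. In cases (a) and (b), and for the first step in case (c), this follows from (3.11). In case (c) we have
$$|e^*(w)|\ge r/2-33m\ge33m\ge|f^*(w)|,$$
so $|e^*(w)|\ge\|w\|/2$. For $n=\bar n+i$ with $i\ge2$, it follows that
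$$e^*(x_{n-1})\ge e^*(y_{n-2})-\omega/4\ge\tfrac12(t_{i-1}+t_i)\|w\|-\omega/4\ge\|d_n\|.$$

Finally, (3.9) gives
$$e^*(x_{n''})\ge r'+t_Q|e^*(w)|-\omega/4>r'.$$
It also gives $\|x_n-y_n\|\ge\omega/2\ge2\theta'r$ for $\bar n<n\le n''$, which completes (3.8). In cases (a) and (b), (3.10) yields $2\theta m=\omega/2\le\ell_{n''+1}\le m/2$. This implies (3.7), since $m/2\le hr'\le2m$. $\square$

*Proof of Theorem 3.5.* Take $s$ from Lemma 3.6 for $\zeta=h/5$ and the $\varepsilon$ fixed above. Put
$$r_0=\min\{\tau,s/5\},\qquad r_k=r_0(1+h/4)^{-k},$$
and fix $k_0$ with $r_{k_0}\le r_0/2$. Start with $x_0=u$ and $y_0=r_{k_0}e$.

We build the sequence in rounds $k=k_0,k_0+1,\dots$, each of finite length. Round $k$ begins at an index where $y_n=r_ke$ and $e^*(x_n)>r_k$.

At first we keep $y_n=r_ke$. This is legal, because
$$e^*(x_{n+1})-r_k=\lambda_n\big(e^*(x_n)-r_k\big)+(1-\lambda_n)\mu_n(1-r_k)>0.$$
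During this waiting period, $\|x_{n+1}-r_ke\|\le a\|x_n-r_ke\|+3\mu_n$. Hence $\ell_{n+1}\le hr_k$ after any sufficiently long wait.

Consider the list of masses
$$hr_k,\quad hr_{k+1},\quad hr_k,\quad hr_{k-1},\quad\dots,\quad hr_1,\quad hr_0.$$
A partial sum ending with a term $hr_i$ is at most $2hr_i+(4+h)r_i\le5r_i$. Lemma 3.6 therefore supplies consecutive $(c,\varepsilon)$-blocks with these masses, starting as late as we wish. We wait until they start, and then apply Lemma 3.7 to each of them:

- On the first block, case (a) moves the selection from $r_ke$ to $r_{k+1}e$.
- On the next $k+1$ blocks, case (b) moves it successively to $r_ke,\dots,r_1e,r_0e$.
- On the last block, case (c) moves it from $r_0e$ to $r_{k+1}e$.

After the first block, the required bounds on $\ell_{n'+1}$ are supplied by (3.7). At the end of the last block, round $k+1$ can begin.

The resulting sequences are bounded, and all choices are legal. During the waiting period and the first block of round $k$, we have $\|y_n\|\le2r_k$, and $r_k\to0$. At all other indices, (3.8) holds. Hence $((x_n,y_n))$ has no cluster point $(p,p)$ with $p\ne0$. Lemma 2.5 and Remark 2.6 now provide $T$.

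In every round there is an index with $\|x_n\|>\|y_n\|=r_0$. At the first index of the first block of round $k$, (3.9) gives $\|x_n\|\le2r_k$. Thus $\liminf\|x_n\|=0$ and $\limsup\|x_n\|\ge r_0$. $\square$

*Proof of Theorem 3.2.* Sufficiency follows from Theorem 3.3. Indeed, if $\lambda_n=O(\mu_n)$, Lemma 2.4 shows that (C3) implies the condition in part (b) of that theorem.

Conversely, let the control be acceptable. We obtain (C1) and (C2) by simple tests, as in [3].

First take $Tx=\{0\}$ and $Dx=x-u$ with $u\ne0$. Then $(1-\lambda_n)\mu_nu=x_{n+1}-\lambda_nx_n\to0$, which gives (C1).

Next take $Tx=\{x\}$, $Dx=x/2$ and $x_0\ne0$. Then
$$x_n=\prod_{k<n}\big(1-(1-\lambda_k)\mu_k/2\big)\,x_0$$
must tend to $0$, which gives (C2).

Every two-dimensional subspace of $X$ is smooth and strictly convex, so (C3) follows from Theorem 3.5. $\square$

### 3.3. Comparison with single-valued mappings

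In general, the mapping in Theorem 3.5 cannot be taken single valued.

**Proposition 3.8.** *Let $\lambda_n=0$ and $\mu_n=\dfrac{2+\cos(n^2)}{3(n+1)}$. This control satisfies (C1) and (C2), but not (C3). Nevertheless, in a Hilbert space, every orbit of an admissible pair with $T$ single valued converges strongly to the solution of VI (1.1).*

*Proof.* Conditions (C1) and (C2) are clear. Put $\Delta_n=\cos(n^2)-\cos((n-1)^2)$. Then
$$\Delta_n^2=1+\tfrac12\cos(2n^2)+\tfrac12\cos\big(2(n-1)^2\big)-\cos(2n-1)-\cos\big(n^2+(n-1)^2\big).$$
By Weyl's equidistribution theorem for polynomials [15, Chapter 1], this sequence has Cesàro mean $1$. Since $|\Delta_n|\ge\Delta_n^2/2$ and $\delta_n=\Delta_n/(3n)+O(n^{-2})$, we get $\liminf_N V((N,2N])\ge1/12$. As $M((N,2N])\le1$, (C3) fails.

For the second assertion, translate so that $x^*=0$. Let $g=-Dx^*$, and let $K$ bound the orbit. We claim that there are positive numbers $\varepsilon_L\to0$ such that
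$$\frac1L\sum_{k=0}^{L-1}\big(2+\cos((n+k)^2)\big)\langle g,T^kx\rangle\le\varepsilon_L\qquad(n\ge0,\ \|x\|\le K).\tag{3.20}$$

Write $w_k=T^kx$ and $A=L^{-1}\sum_{k<L}w_k$. As in the nonlinear ergodic theorem [16],
$$L\|A-TA\|^2=\sum_{k<L}\big(\|w_k-TA\|^2-\|w_k-A\|^2\big)\le\|w_0-TA\|^2\le4K^2.$$
Lemma 2.1(ii) and (1.1) then give $\limsup_L\sup_{\|x\|\le K}\langle g,A\rangle\le0$.

For the oscillating part, put $a_k=e^{i(n+k)^2}w_k$ in the complexified space. Van der Corput's inequality ([15, Chapter 1]; the proof is the same for vectors) states that, for $R\le L$,
$$\Big\|\sum_{k<L}a_k\Big\|^2\le\frac{L+R-1}R\Big(\sum_{k<L}\|a_k\|^2+2\sum_{r=1}^{R-1}\Big|\sum_{k<L-r}\langle a_{k+r},a_k\rangle\Big|\Big).$$
The sequences $\|w_k\|$ and $\|w_{k+r}-w_k\|$ are nonincreasing in $k$. By polarization, $k\mapsto\langle w_{k+r},w_k\rangle$ has total variation at most $3K^2$. Summation by parts against $e^{2irk}$ bounds the inner sum by $4K^2/|\sin r|$. Letting $L\to\infty$ and then $R\to\infty$, we find that $L^{-1}\sum_{k<L}a_k\to0$ uniformly in $n$ and $x$. This proves (3.20).

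Now fix $L$. By (C1), $x_{n+1+k}-T^kx_{n+1}\to0$ as $n\to\infty$, for each $k<L$. Iterate (2.1) $L$ times with $\Phi(t)=t^2/2$, and use (3.20) with $x=x_{n+1}$. This gives
$$\|x_{n+L}\|^2\le\Big(1-\frac{\rho L}{3n}\Big)\|x_n\|^2+\frac{2L}{3n}\big(\varepsilon_L+o(1)\big).$$
Applying Lemma 2.2 to $(\|x_n\|^2-2\varepsilon_L/\rho)^+$ along each residue class modulo $L$, we obtain $\limsup\|x_n\|^2\le2\varepsilon_L/\rho$. Finally, let $L\to\infty$. $\square$

*Remark 3.9.* Keep the sequence $(\mu_n)$ of Proposition 3.8 and take $\lambda_n=\frac12(n+1)^{-t}$ with $t\ge0$. In the uniformly convex spaces of Theorem 3.2, this control is acceptable exactly when $t<1$. Indeed, for $t<1$ we have $|\delta_n|=o(\lambda_n)$, while for $t\ge1$ the intervals $(N,2N]$ violate the condition of Lemma 2.4. Theorem 1.1 applies for no value of $t$.

### 3.4. Open questions

Our results leave two questions open.

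(i) Which controls are acceptable for all reflexive spaces with a weakly sequentially continuous duality map? Theorems 3.2 and 3.3 answer this when $\lambda_n=O(\mu_n)$. By Example 3.1, the general answer is strictly more restrictive than (C1)–(C3).

(ii) The mapping in Theorem 3.5 depends on the control and is not convex valued, and the divergent orbit uses particular selections allowed by (1.3). Does (C3) remain necessary for convex-valued mappings, or when $y_n$ is required to be a point of $Tx_n$ nearest to $y_{n-1}$?

## References

[1] Xu, H.K., Muglia, L.: On solving variational inequalities defined on fixed point sets of multivalued mappings in Banach spaces. *J. Fixed Point Theory Appl.* **22**, 79 (2020)

[2] Nadler, S.B.: Multi-valued contraction mappings. *Pac. J. Math.* **30**, 475–488 (1969)

[3] Halpern, B.: Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **73**, 957–961 (1967)

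[4] Wittmann, R.: Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **58**, 486–491 (1992)

[5] Xu, H.K.: Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **66**, 240–256 (2002)

[6] Cho, Y.J., Kang, S.M., Zhou, H.: Some control conditions on iterative methods. *Commun. Appl. Nonlinear Anal.* **12**, 27–34 (2005)

[7] Reich, S.: Some problems and results in fixed point theory. *Contemp. Math.* **21**, 179–187 (1983)

[8] Suzuki, T.: Reich's problem concerning Halpern's convergence. *Arch. Math.* **92**, 602–613 (2009)

[9] Chidume, C.E., Chidume, C.O.: Iterative approximation of fixed points of nonexpansive mappings. *J. Math. Anal. Appl.* **318**, 288–295 (2006)

[10] Suzuki, T.: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Am. Math. Soc.* **135**, 99–106 (2007)

[11] Yao, Y., Chen, R., Zhou, H.: Strong convergence and control condition of modified Halpern iterations in Banach spaces. *Int. J. Math. Math. Sci.* **2006**, Article ID 29728 (2006)

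[12] Ceng, L.C., Ansari, Q.H., Yao, J.C.: Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces. *Numer. Funct. Anal. Optim.* **29**, 987–1033 (2008)

[13] Gossez, J.P., Lami Dozo, E.: Some geometric properties related to the fixed point theory for nonexpansive mappings. *Pac. J. Math.* **40**, 565–573 (1972)

[14] Lami Dozo, E.: Multivalued nonexpansive mappings and Opial's condition. *Proc. Am. Math. Soc.* **38**, 286–292 (1973)

[15] Kuipers, L., Niederreiter, H.: *Uniform Distribution of Sequences*. Wiley, New York (1974)

[16] Baillon, J.B.: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A* **280**, 1511–1514 (1975)
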